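\documentclass[11pt,draftclsnofoot,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bfm}{\boldsymbol{m}}

\begin{document}

\title{Private Information Retrieval from Heterogeneous Uncoded Databases with Few Sub-Messages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Woolsey, Chen and Ji on private information retrieval (PIR) from $N$ databases (DBs) with uncoded storage of unequal sizes. The theorem says that if the normalized storage sizes are rational and their sum $t$ is a positive integer, then capacity is achieved by a storage placement with at most $N$ sub-messages per message. We obtain the placement in closed form from the classical wrap-around rule of sampling and scheduling, and verify it in one paragraph. The same paragraph covers non-integer $t>1$ with $N+1$ sub-messages, where the original method guarantees $2N$. A separate short count shows that the original iterative algorithm, for integer $t$, is correct and stops within $N$ iterations. We also give a short proof of the known converse for uncoded storage, so that the theorem is proved from first principles.
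\end{abstract}

\section{Introduction}

In private information retrieval (PIR), which goes back to Chor \textit{et al.} \cite{chor}, a user obtains one of $K$ messages from $N$ non-colluding databases (DBs) while hiding its choice from each of them. For full storage PIR (FS-PIR), where every DB holds every message, Sun and Jafar \cite{sun} showed that the least download per desired bit is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Tian \textit{et al.} \cite{tian} reached this value with messages cut into only $N-1$ pieces.

In storage constrained PIR (SC-PIR), DB$_n$ holds at most a fraction $\mu[n]$ of the library. For uncoded storage, the capacity was found by Attia \textit{et al.} \cite{attia} when these fractions are equal and by Banawan \textit{et al.} \cite{banawan} in general. It depends on the fractions only through $t=\sum_n\mu[n]$. Both works index sub-messages by subsets of the DBs, of which there are exponentially many.

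The main result of Woolsey, Chen and Ji \cite{wcj} is that, for integer $t$, a placement with at most $N$ sub-messages per message achieves capacity. They formulate a \emph{filling problem} (FP) and decide when it is solvable by finding the vertices of a polytope \cite[Theorem 2]{wcj}. They then solve it with an iterative algorithm and bound the number of iterations by $N$ \cite[Theorem 3]{wcj}, which gives the result \cite[Corollary 3]{wcj}. For non-integer $t$, a further construction divides the storage between two FPs. Zhu \textit{et al.} \cite{zhu} later refined the number of sub-messages for equal fractions.

In this paper, we replace this chain of arguments with one step: lay the storage sizes end to end and reduce modulo $1$. This wrap-around rule is classical. It is Madow's systematic sampling \cite{madow} and McNaughton's scheduling rule \cite{mcnaughton}, and it has been used for probabilistic caching \cite{bg} and heterogeneous gradient coding \cite{wang}. That it produces at most $N$ distinct subsets for integer $t$ is also known in sampling theory \cite{pea}. We claim only its application to heterogeneous SC-PIR, of which we know no earlier instance.

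\paragraph*{Contributions}
\begin{enumerate}
\item We prove the main result of \cite{wcj} with a closed-form placement that treats all $t\ge1$ alike. It has at most $N$ sub-messages for integer $t$ and at most $N+1$ otherwise. The fractions $\mu[n]$ must be rational only so that sub-messages contain whole numbers of bits, as in \cite{wcj}.
\item We reprove the FP criterion and the bound of $N$ iterations for the algorithm of \cite{wcj}, both for arbitrary real storage sizes.
\item We give a short proof of the converse of \cite{attia,banawan} for uncoded storage, by sorting the bits according to their number of copies. To our knowledge this argument is new.
\end{enumerate}

Sections \ref{sec:problem} and \ref{sec:arch} set out the model and the form of the schemes. Section \ref{sec:wrap} gives the placement and the main theorem. Section \ref{sec:iter}, which the main theorem does not need, treats the iterative algorithm. Sections \ref{sec:disc} and \ref{sec:concl} discuss the results and conclude. The appendices contain the FS-PIR scheme and the converse, the two ingredients that \cite{wcj} takes from earlier work.

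\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$. Vectors are bold, and $a[i]$ is entry $i$ of $\boldsymbol a$. The indicator vector of $\Nc\subseteq[N]$ is $\boldsymbol 1_{\Nc}$. The non-negative reals and the positive integers are $\mathbb R_+$ and $\mathbb Z^+$.

\section{Problem Formulation}
\label{sec:problem}

The library consists of $KL$ independent uniform bits, grouped into messages $W_1,\ldots,W_K$ of $L$ bits each. Fix $\bmu\in[0,1]^N$ with $t=\sum_n\mu[n]\ge1$. Storage is uncoded: DB$_n$ holds a fixed subset $Z_n$ of at most $\mu[n]KL$ of the bits.

To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$ independently of the messages. DB$_n$ returns a bit string $A_n^{[k]}$, which is a fixed function of $Q_n^{[k]}$ and $Z_n$ and whose length is determined by the query. Let $A^{[k]}$ be the list of all answers. There are two requirements.
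\begin{itemize}
\item \emph{Decodability:} $H(W_k\mid A^{[k]},Q^{[k]})=0$ for every $k$.
\item \emph{Privacy:} for every $n$, the distribution of $(Q_n^{[k]},A_n^{[k]},W_1,\ldots,W_K)$ does not depend on $k$.
\end{itemize}
Let $D$ be the expected total length of the answers. The rate is $L/D$, and the capacity $C^*(\bmu)$ is the supremum of the rate over all $L$ and all schemes.

For $d\in\mathbb Z^+$, put
\begin{equation}
g(d)=1+\frac1d+\cdots+\frac1{d^{K-1}},
\end{equation}
and extend $g$ linearly between consecutive integers. Then $g$ is convex and non-increasing on $[1,\infty)$, and it is strictly decreasing if $K\ge2$.

\section{SC-PIR Architecture and Download Cost}
\label{sec:arch}

We use the two-phase architecture of \cite{wcj}.

\textit{Placement}: Choose positive numbers $\alpha_1,\ldots,\alpha_F$ with sum $1$ and non-empty sets $\Nc_1,\ldots,\Nc_F\subseteq[N]$. Cut every message $W_k$ into sub-messages $W_{k,f}$ of $\alpha_fL$ bits, and give $W_{1,f},\ldots,W_{K,f}$ to every DB in $\Nc_f$. The normalized storage used is $\sum_f\alpha_f\boldsymbol 1_{\Nc_f}$.

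\textit{Delivery}: A capacity-achieving FS-PIR scheme for $d$ DBs downloads $g(d)$ bits per desired bit, for message lengths divisible by some fixed integer. We call the pieces into which it cuts a message \emph{packets}. Appendix \ref{app:fs} gives such a scheme with $\max(1,d-1)$ packets. To obtain $W_k$, the user retrieves each $W_{k,f}$ from $\Nc_f$ with a capacity-achieving FS-PIR scheme, using independent randomness for each $f$.

The user then recovers all of $W_k$. The queries that one DB sees are independent of each other and of the messages, and the distribution of each does not depend on $k$. Its answers are fixed functions of these queries and the messages, so privacy holds. The download cost is
\begin{equation}
\label{eq:cost}
D=L\sum_{f=1}^F\alpha_f\,g(|\Nc_f|).
\end{equation}
The value to be matched is given by the converse of \cite{attia,banawan}, which we prove in Appendix \ref{app:converse}.

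\begin{lemma}
\label{lem:converse}
Every scheme in the model of Section \ref{sec:problem} has $D\ge Lg(t)$. If $K\ge2$, equality requires $|Z_n|=\mu[n]KL$ for all $n$.
\end{lemma}

\section{Wrap-Around Storage Placement}
\label{sec:wrap}

In this section, we illustrate the placement on two examples from \cite{wcj}, define it in general, and deduce the main theorem.

\subsection{Two Examples}

Let $\bmu=[0.1,\,0.2,\,0.2,\,0.25,\,0.3,\,0.4,\,0.65,\,0.9]$, so that $t=3$. View a message as the interval $[0,1)$ and write three copies of it along $[0,3)$. DB$_1$ takes the first $0.1$ of this line, DB$_2$ takes the next $0.2$, and so on. The boundaries between DBs are
\[
0,\ \ 0.1,\ \ 0.3,\ \ 0.5,\ \ 0.75,\ \ 1.05,\ \ 1.45,\ \ 2.1,\ \ 3.
\]
Their fractional parts cut the message into the seven sub-messages of Table \ref{tab:ex}. Each column lists the three DBs that store one sub-message.

\begin{table}[h]
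\centering
\caption{Wrap-Around Placement, $N=8$, $t=3$}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
 & $[0,.05)$ & $[.05,.1)$ & $[.1,.3)$ & $[.3,.45)$ & $[.45,.5)$ & $[.5,.75)$ & $[.75,1)$\\
\hline
Copy 1 & 1 & 1 & 2 & 3 & 3 & 4 & 5\\
Copy 2 & 5 & 6 & 6 & 6 & 7 & 7 & 7\\
Copy 3 & 7 & 7 & 8 & 8 & 8 & 8 & 8\\
\hline
\end{tabular}
\end{table}

If $t$ is not an integer, the last copy is left incomplete. For $\bmu=[\frac15,\frac15,\frac25,\frac35,1]$, the rule gives sub-messages of sizes $\frac15,\frac15,\frac25,\frac15$, stored at $\{1,4,5\}$, $\{2,4,5\}$, $\{3,5\}$ and $\{4,5\}$.

\subsection{General Placement Scheme}

\begin{lemma}
\label{lem:wrap}
Let $\bmu\in[0,1]^N$ be a real vector with sum $t\ge1$. There are positive $\alpha_1,\ldots,\alpha_F$ with sum $1$ and sets $\Nc_1,\ldots,\Nc_F\subseteq[N]$ such that
\begin{equation}
\label{eq:fill}
\sum_{f=1}^F\alpha_f\boldsymbol 1_{\Nc_f}=\bmu
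\qquad\text{and}\qquad
|\Nc_f|\in\{\lfloor t\rfloor,\lceil t\rceil\}\ \text{ for all } f,
\end{equation}
where $F\le N$ if $t\in\mathbb Z^+$ and $F\le N+1$ otherwise. If $\bmu$ is rational, so are the $\alpha_f$.
\end{lemma}

\begin{IEEEproof}
Let $s_n=\mu[1]+\cdots+\mu[n]$, so that $s_0=0$ and $s_N=t$. The numbers $s_0,\ldots,s_N$ have at most $N+1$ distinct fractional parts, and at most $N$ if $t$ is an integer. Partition $[0,1)$ into the half-open intervals $J_1,\ldots,J_F$ that start at these fractional parts, and let $\alpha_f$ be the length of $J_f$. These lengths are rational if $\bmu$ is. Call an integer translate of $J_f$ a \emph{copy} of $J_f$, and set
\begin{equation}
\Nc_f=\{n:\ [s_{n-1},s_n)\text{ contains a copy of }J_f\}.
\end{equation}
The copies tile the real line, and no $s_n$ is interior to a copy, so they tile each segment $[s_{n-1},s_n)$. A segment has length $\mu[n]\le1$, so it contains at most one copy of each $J_f$. Hence $\mu[n]=\sum_{f:\,n\in\Nc_f}\alpha_f$. For the same reason, $|\Nc_f|$ is the number of copies of $J_f$ in $[0,t)$, which is $\lfloor t\rfloor$ or $\lceil t\rceil$.
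\end{IEEEproof}

\subsection{Achievable Rate}

The integer case of the following theorem is the main result of \cite{wcj}.

\begin{theorem}
\label{th:main}
Let $\bmu\in[0,1]^N$ be rational with sum $t\ge1$. For suitable $L$, the capacity $C^*(\bmu)=1/g(t)$ is achieved by a placement with $F\le N$ sub-messages per message if $t\in\mathbb Z^+$, and with $F\le N+1$ otherwise. Any capacity-achieving FS-PIR schemes for $\lfloor t\rfloor$ and $\lceil t\rceil$ DBs may be used for delivery. If they use at most $X$ packets, each message is cut into at most $FX$ pieces in total, and $X=\max(1,\lceil t\rceil-1)$ is possible.
\end{theorem}

\begin{IEEEproof}
Use the placement of Lemma \ref{lem:wrap}. Since the $\alpha_f$ are rational, we can choose $L$ so that the FS-PIR schemes accept all the lengths $\alpha_fL$. Summing the coordinates in (\ref{eq:fill}) gives $\sum_f\alpha_f|\Nc_f|=t$. As $g$ is affine on $[\lfloor t\rfloor,\lceil t\rceil]$, equation (\ref{eq:cost}) becomes $D=Lg(t)$, which is optimal by Lemma \ref{lem:converse}. Each of the $F$ sub-messages is cut into at most $X$ packets, and Appendix \ref{app:fs} gives the stated value of $X$.
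\end{IEEEproof}

\begin{remark}
Rational sub-message sizes are also required in \cite[Section III]{wcj}. They cannot be avoided: if $K\ge2$ and some $\mu[n]$ is irrational, Lemma \ref{lem:converse} shows that no finite $L$ gives rate exactly $1/g(t)$. If messages are regarded as infinitely divisible, the construction applies unchanged to real $\bmu$.
\end{remark}

\begin{remark}
We measure download by expected length, as in \cite{tian}, while \cite{wcj} writes $D=\sum_nH(A_n^{[k]})$. Appendix \ref{app:converse} bounds $\sum_nH(A_n^{[k]}\mid Q_n^{[k]})$ from below, so it covers both measures. For FS-PIR schemes that achieve capacity under the entropy measure, such as the fixed-length scheme of \cite{sun}, subadditivity gives (\ref{eq:cost}) with ``$\le$''. The same placement and the bound $FX$ therefore apply under that measure too.
\end{remark}

\subsection{Solvability of the Filling Problem}

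Given $\bfm\in\mathbb R_+^N$ and $\tau\in\mathbb Z^+$, the $(\bfm,\tau)$-FP asks for a representation $\bfm=\sum_f\alpha_f\boldsymbol 1_{\Nc_f}$ with $\alpha_f\ge0$ and $|\Nc_f|=\tau$. Lemma \ref{lem:wrap} yields the criterion of \cite[Theorem 2]{wcj}.

\begin{corollary}
Let $h=\frac1\tau\sum_nm[n]$. The $(\bfm,\tau)$-FP is solvable if and only if $m[n]\le h$ for all $n$, and then it has a solution with at most $N$ terms.
\end{corollary}

\begin{IEEEproof}
Any solution has $m[n]\le\sum_f\alpha_f=h$. Conversely, if $h=0$ the empty sum is a solution. If $h>0$, apply Lemma \ref{lem:wrap} to $\bfm/h$ and multiply the weights by $h$.
\end{IEEEproof}

\section{Convergence of the Iterative Placement}
\label{sec:iter}

Theorem 3 of \cite{wcj} concerns a particular algorithm, whose output may differ from the wrap-around placement. In this section, we prove that statement as well.

The algorithm takes $\bmu\in[0,1]^N$ with sum $t\in\mathbb Z^+$ and starts from $\bfm=\bmu$. While $\bfm\ne\boldsymbol0$, it performs the following iteration. Put $h=\frac1t\sum_nm[n]$, and let $\ell_1,\ldots,\ell_{N'}$ index the non-zero entries of $\bfm$ in non-decreasing order, with ties broken arbitrarily. Set
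\begin{equation}
\label{eq:step}
\Nc=\{\ell_1\}\cup\{\ell_{N'-t+2},\ldots,\ell_{N'}\},\qquad
\alpha=\begin{cases}
\min\big(m[\ell_1],\ h-m[\ell_{N'-t+1}]\big), & N'>t,\\
m[\ell_1], & \text{otherwise.}
\end{cases}
\end{equation}
Assign a sub-message of size $\alpha$ to $\Nc$, and subtract $\alpha\boldsymbol 1_{\Nc}$ from $\bfm$.

Our proof counts tight constraints, as in the usual proof of Carath\'eodory's theorem for polytopes. Deville and Till\'e \cite{deville} and Warmuth and Kuzmin \cite{warmuth} use this idea for closely related greedy decompositions.

\begin{theorem}
\label{th:iter}
For every real $\bmu\in[0,1]^N$ with sum $t\in\mathbb Z^+$, the algorithm is well defined and reaches $\bfm=\boldsymbol0$ within $N$ iterations.
\end{theorem}

\begin{IEEEproof}
Call the $2N$ numbers $m[n]$ and $h-m[n]$ the \emph{slacks}. Initially $h=1$, so they are non-negative. Consider an iteration that starts with non-negative slacks. The entries of $\bfm$ lie in $[0,h]$ and sum to $th>0$, so $N'\ge t$. If $N'=t$, all non-zero entries equal $h$, and the iteration ends with $\bfm=\boldsymbol 0$.

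If $N'>t$, at most $N-t-1$ entries equal $0$ and at most $t-1$ equal $h$. Hence at most $N-2$ slacks are zero, and $\alpha>0$. The iteration lowers $h$ by $\alpha$. It therefore lowers by $\alpha$ the slacks $m[n]$ for $n\in\Nc$ and $h-m[n]$ for $n\notin\Nc$, and leaves the others unchanged. By (\ref{eq:step}), $\alpha$ is the smallest of the slacks being lowered. So all slacks stay non-negative, and the number of zero slacks grows. This number lies in $\{0,\ldots,N-2\}$ at the start of each such iteration. There are thus at most $N-1$ of them, followed by at most one iteration with $N'=t$.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

In the proof of Theorem \ref{th:main}, Lemma \ref{lem:wrap} does the work of four parts of \cite{wcj}: the description of the polytope's vertices (Appendix B there), the correctness of the algorithm (Appendix C), the count of complete and partial fills (Lemmas 2 and 3), and the storage sharing for non-integer $t$ (Section VII and Appendix D). It also makes the feasibility argument of \cite[Lemma 5]{banawan} explicit. On the converse side, the proof in \cite{attia,banawan} averages over orderings of the DBs, evaluates nested harmonic sums and solves a linear program. Appendix \ref{app:converse} uses two entropy inequalities, summation by parts and Jensen's inequality.

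Equal storage sizes need no separate design. If $\mu[n]=t/N$ with $t\in\mathbb Z^+$, the cuts fall at the multiples of $\gcd(N,t)/N$. This gives $N/\gcd(N,t)$ equal sub-messages, the same number as the equal-size construction of \cite{zhu}.

Particular storage vectors may allow fewer sub-messages \cite{zhu}, but neither count in Theorem \ref{th:main} can be lowered in general.

\begin{corollary}
Let $K\ge2$, and let $t$ be rational with $1\le t<N$. There is a rational $\bmu\in(0,1)^N$ with sum $t$ for which every capacity-achieving placement of the form in Section \ref{sec:arch} has $F\ge N$ if $t\in\mathbb Z^+$, and $F\ge N+1$ otherwise.
\end{corollary}

\begin{IEEEproof}
Let $P$ be the hyperplane $\sum_nx[n]=t$. By Theorem \ref{th:main} and Lemma \ref{lem:converse}, achieving capacity fills every DB. So $\bmu$ lies in the affine hull of the $F$ vectors $\boldsymbol1_{\Nc_f}$. This hull meets $P$ in dimension at most $F-1$. If $t\notin\mathbb Z^+$, the dimension is at most $F-2$, because $P$ contains none of these vectors. A value of $F$ below the stated bound thus confines $\bmu$ to one of finitely many proper affine subspaces of $P$. Their union is nowhere dense in $P$, so it misses some rational point of the non-empty, relatively open set $P\cap(0,1)^N$.
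\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

For uncoded SC-PIR with rational storage sizes and $t\ge1$, a capacity-achieving placement is obtained by writing each message out cyclically and letting the DBs take consecutive portions. The sub-messages are delimited by the points where one DB stops and the next begins. This explains why $N$ of them suffice for integer $t$, and $N+1$ in general.

\appendices

\section{A Capacity-Achieving FS-PIR Scheme}
\label{app:fs}

We recall the scheme of Tian \textit{et al.} \cite{tian} in a symmetric form. Suppose that $d$ DBs all hold $K$ messages of equal length. If $d=1$, the user downloads everything, at cost $K=g(1)$ per desired bit.

If $d\ge2$, cut message $k$ into equal packets $x_{k,1},\ldots,x_{k,d-1}$, and let $x_{k,0}$ be the zero packet. A query is a vector $\boldsymbol q\in(\mathbb Z/d\mathbb Z)^K$, and its answer is $\bigoplus_kx_{k,q[k]}$. For $\boldsymbol q=\boldsymbol 0$ the answer is known to be zero, so nothing is sent. To retrieve message $\theta$, the user draws $\boldsymbol q$ uniformly and sends $\boldsymbol q+i\boldsymbol e_\theta$ to the $i$-th DB, where $\boldsymbol e_\theta$ is the $\theta$-th unit vector.

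Each query is uniform whatever $\theta$ is, so the scheme is private. In an order known to the user, the answers are $S\oplus x_{\theta,j}$ for $j=0,\ldots,d-1$, where $S=\bigoplus_{k\ne\theta}x_{k,q[k]}$. The answer with $j=0$ gives $S$, and the others then give the message. On average $d(1-d^{-K})$ packets are downloaded for $d-1$ desired packets, and the ratio of these numbers is $g(d)$.

\section{Proof of the Converse}
\label{app:converse}

We prove Lemma \ref{lem:converse}. The argument follows the message-by-message recursion of Sun and Jafar \cite{sun}, but it charges each bit $y$ according to the number $d(y)$ of DBs that store it. Decodability implies $d(y)\ge1$. Different messages may be placed differently.

For a set $U$ of library bits, let $\overline U$ denote the remaining bits, and define
\begin{equation}
\phi(U)=\sum_{n=1}^NH\big(A_n^{[k]}\mid Q_n^{[k]},\overline U\big),\qquad
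\psi_k(U)=H\big(A^{[k]}\mid Q^{[k]},\overline U\big).
\end{equation}
By privacy, $\phi$ does not depend on $k$. Both functions vanish at $U=\emptyset$, and $\phi\le D$.

\subsection{Two Entropy Inequalities}

The answers and queries determine the bits of $U\cap W_k$, and these bits are independent of $(Q^{[k]},\overline U)$. Subadditivity and the chain rule therefore give
\begin{equation}
\label{eq:decode}
\phi(U)\ \ge\ \psi_k(U)\ =\ |U\cap W_k|+\psi_k(U\setminus W_k).
\end{equation}
Next, for any bit $y\notin U$,
\begin{equation}
\label{eq:bit}
\psi_k(U\cup\{y\})-\psi_k(U)\ \ge\ \frac{\phi(U\cup\{y\})-\phi(U)}{d(y)}.
\end{equation}
To see this, let $V=\overline{U\cup\{y\}}$. Since $y$ is independent of $(Q^{[k]},V)$, the left side equals $I(y;A^{[k]},Q^{[k]},V)$, and the numerator on the right equals $\sum_nI(y;A_n^{[k]},Q_n^{[k]},V)$. Each term of this sum is at most the left side. If DB$_n$ does not store $y$, its term is zero, because $A_n^{[k]}$ is then a function of $(Q_n^{[k]},V)$.

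\subsection{Summing over the Bits}

List the library bits as $y_1,\ldots,y_{KL}$ so that $d_i=d(y_i)$ is non-decreasing. For $k\in[K+1]$, put
\begin{equation}
U_{k,i}=\{y_1,\ldots,y_i\}\setminus(W_1\cup\cdots\cup W_{k-1}),\qquad
p_{k,i}=\phi(U_{k,i})-\phi(U_{k,i-1}).
\end{equation}
Fix $k\in[K]$. Adding the bits of $U_{k+1,j}$ one at a time, (\ref{eq:bit}) gives $\psi_k(U_{k+1,j})\ge\sum_{i\le j}p_{k+1,i}/d_i$. Substituting this into (\ref{eq:decode}) with $U=U_{k,j}$, we get
\begin{equation}
\label{eq:prefix}
\sum_{i\le j}c_i\ge0\ \text{ for all } j,\qquad\text{where}\quad
c_i=p_{k,i}-|\{y_i\}\cap W_k|-\frac{p_{k+1,i}}{d_i}.
\end{equation}
The weights $w_i=d_i^{1-k}$ are positive and non-increasing. With $w_{KL+1}=0$, it follows that
\[
\sum_iw_ic_i=\sum_j(w_j-w_{j+1})\sum_{i\le j}c_i\ \ge\ 0.
\]
In terms of $T_k=\sum_id_i^{1-k}p_{k,i}$, this reads
\begin{equation}
T_k\ \ge\ \sum_{y\in W_k}d(y)^{1-k}+T_{k+1}.
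\end{equation}
Now $T_1=\phi(U_{1,KL})\le D$ and $T_{K+1}=0$, so $D\ge\sum_{k=1}^K\sum_{y\in W_k}d(y)^{1-k}$.

This bound holds for every numbering of the messages. Over the $K$ cyclic shifts of the numbering, each bit receives each of the exponents $0,-1,\ldots,1-K$ once. Averaging over the shifts and using that $g$ is convex and non-increasing, we obtain
\begin{equation}
\frac DL\ \ge\ \frac1{KL}\sum_yg(d(y))\ \ge\ g\Big(\frac1{KL}\sum_yd(y)\Big)\ =\ g\Big(\sum_{n=1}^N\frac{|Z_n|}{KL}\Big)\ \ge\ g(t).
\end{equation}
For $K\ge2$, the last inequality is strict unless every DB is full. This proves Lemma \ref{lem:converse}.

\end{document}
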